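\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\aLP}{\alpha_{\mathrm{LP}}}
\newcommand{\gLP}{\gamma_{\mathrm{LP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Certification Threshold for Ising Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask at which density the Ising perceptron with Gaussian disorder and margin $\kappa\ge0$ can be certified to have no solution. We prove that the sum-of-squares hierarchy has a sharp threshold, equal to the explicit threshold $\aLP(\kappa)$ of linear programming. Above it there is a refutation of degree $3$. Below it there is no refutation of degree $N^{c}$, for an absolute constant $c>0$. We also construct, at every density below $\aLP(\kappa)$, satisfiable instances that polynomials of degree proportional to $N$ cannot distinguish from random ones. The threshold lies strictly above the density at which the replica-symmetric saddle point disappears. At zero margin, solutions disappear at density $0.833\ldots$, the saddle point disappears at $4/\pi$, and certificates appear at $2$. For multi-label classification, we determine the exponential number of labels at which a low-degree certificate first appears.
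\end{abstract}

\section{Setup and main results}

Let $M=\lfloor\alpha N\rfloor$ with $\alpha>0$ fixed, and let $G\in\R^{M\times N}$ have i.i.d.\ standard normal entries and rows $g^1,\dots,g^M$. Put
\[
\Sigma_N:=\{-1,1\}^N,\qquad h_a(x):=\frac{\ip{g^a}{x}}{\sqrt N}\qquad(x\in\R^N).
\]
For $\kappa\ge0$ we consider the system
\begin{equation}\label{eq:system}
h_a(\sigma)\ge\kappa\quad\text{for all }a\in[M],\qquad\sigma\in\Sigma_N .
\end{equation}
For $I\subset[M]$, let $\mathcal S_I\subset\Sigma_N$ be the set where the constraints indexed by $I$ hold, and let $\mathcal S:=\mathcal S_{[M]}$. We identify a function on $\Sigma_N$ with its multilinear extension, which defines its degree. We write ``w.h.p.'' for ``with probability tending to $1$ as $N\to\infty$''.

A \emph{refutation of degree $D$} of \eqref{eq:system} is an identity on $\Sigma_N$ of the form
\begin{equation}\label{eq:refutation}
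-1=\sum_{|I|\le D}f_I,\qquad\text{where }\deg f_I\le D\text{ and }f_I\ge0\text{ on }\mathcal S_I .
\end{equation}
Such an identity proves that $\mathcal S=\emptyset$. It is a \emph{sum-of-squares refutation} if $f_I=s_I\prod_{a\in I}(h_a-\kappa)$, where each $s_I$ is a sum of squares of polynomials of degree at most $(D-|I|)/2$. The general form \eqref{eq:refutation} is more permissive: it may use any true inequality of degree $D$ implied by $D$ constraints, however hard that inequality is to verify. We use the same terms for other systems of inequalities in $\pm1$ variables.

Let $Z\sim\mathcal N(0,1)$ and $\psi_\kappa(q):=\E[(\kappa-\sqrt q\,Z)_+^2]$. Define
\begin{equation}\label{eq:aLP}
\aLP(\kappa):=\sup_{\varphi}\frac{\big(\E[Z\varphi(Z)]\big)^2}{\psi_\kappa\big(\E[\varphi(Z)^2]\big)},
\qquad
\alpha_c(\kappa):=\frac{2}{\pi\,\psi_\kappa(1)},
\end{equation}
where the supremum is over measurable $\varphi:\R\to[-1,1]$ with $\E[\varphi(Z)^2]>0$. The choice $\varphi=\operatorname{sgn}$ gives $\alpha_c(\kappa)$, the density at which the replica-symmetric saddle point ceases to exist \cite{Nakajima}. We will see that $\aLP(0)=2$, that $\alpha_c(\kappa)<\aLP(\kappa)<\infty$, and that $\mathcal S=\emptyset$ w.h.p.\ when $\alpha>\alpha_c(\kappa)$.

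\begin{theorem}\label{thm:main}
Fix $\kappa\ge0$. If $\alpha<\aLP(\kappa)$, then w.h.p.\ the system \eqref{eq:system} has no refutation of degree at most $N^{1/600}$. If $\alpha>\aLP(\kappa)$, then w.h.p.\ it has a sum-of-squares refutation of degree $3$, which can be found by linear programming.
\end{theorem}

The second theorem locates the same barrier for polynomials in the disorder, now up to degree of order $N$.

\begin{theorem}\label{thm:planting}
Fix $\kappa\ge0$ and $\alpha<\aLP(\kappa)$. There are constants $c,C>0$ and probability measures $\QQ_N$ on $\R^{M\times N}$ such that $\QQ_N(\mathcal S\ne\emptyset)\to1$ and
\[
\big|\E_{\QQ_N}[F]-\E[F(G)]\big|\le CN^{-1/4}\sqrt{\operatorname{Var}F(G)}
\]
for every polynomial $F$ of degree at most $cN$ in the matrix entries.
\end{theorem}

Finally, let $y^1,\dots,y^L$ be i.i.d.\ uniform on $\{-1,1\}^M$ and independent of $G$. The multi-label system is
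\begin{equation}\label{eq:multi}
y^\ell_a\,h_a(w^\ell)\ge0\quad\text{for all }a\in[M],\ \ell\in[L],\qquad w^1,\dots,w^L\in\Sigma_N .
\end{equation}

\begin{theorem}\label{thm:multi}
Let $1<\alpha<2$, suppose that $N^{-1}\log L\to\gamma\ge0$, and set
\[
\gLP(\alpha):=\alpha\log2-\alpha\log\alpha+(\alpha-1)\log(\alpha-1)\in(0,\log 2).
\]
If $\gamma<\gLP(\alpha)$, then w.h.p.\ \eqref{eq:multi} has no refutation of degree at most $N^{1/600}$. If $\gamma>\gLP(\alpha)$, then w.h.p.\ it has a sum-of-squares refutation of degree $3$.

If instead $\alpha<1$, then w.h.p.\ there is no choice of $L$ and of the labels for which \eqref{eq:multi} has a refutation of degree at most $N^{1/600}$.
\end{theorem}

\section{Motivation and related research}

\subsection{The storage problem and its capacity}

Krauth and M\'ezard \cite{KM} predicted that \eqref{eq:system} is solvable up to the density $\alpha_\star(\kappa)$ at which the replica-symmetric free energy vanishes, with $\alpha_\star(0)\approx0.833$. At zero margin this is now a theorem. Ding and Sun \cite{DS} proved the lower bound and Huang \cite{Huang} the upper bound, each under a numerical condition. Sharpness of the transition is due to \cite{Xu,NS}, and Shmalo \cite{Shmalo} verified the two conditions.

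Upper bounds on the capacity, from \cite{KR,Talagrand} to \cite{Huang}, are statements about the law of $G$. They say that almost every matrix admits no solution, but they give no way to check this for the matrix at hand. A \emph{certification algorithm} should declare ``no solution'' for most matrices, and never for a matrix that has a solution.

\subsection{The replica-symmetric equations beyond capacity}

Nakajima \cite{Nakajima} showed that for every $\kappa\ge0$ the replica-symmetric equations have exactly one solution when $\alpha<\alpha_c(\kappa)$ and none otherwise. He also showed that the overlap tends to $1$ and the replica-symmetric free energy tends to $-\infty$ as $\alpha\uparrow\alpha_c(\kappa)$. The saddle point therefore survives well into the unsatisfiable phase; at zero margin it does so up to $4/\pi$.

For the spherical perceptron with $\kappa\ge0$, the analogous divergence occurs at Gardner's capacity $1/\psi_\kappa(1)$ \cite{Gardner,ST}. Beyond that density, convex duality supplies a certificate of infeasibility. This suggests asking whether certificates for the Ising model appear at $\alpha_\star$, at $\alpha_c$, or elsewhere. Our results show that they appear strictly later than both. The formula for $\alpha_c$ is the value of the ratio in \eqref{eq:aLP} at overlap $1$, and the certification threshold is its supremum over all overlaps.

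\subsection{Lower bounds for certification}

The sum-of-squares hierarchy \cite{Lasserre,Parrilo} is a standard benchmark for certification algorithms. Its level of degree $D$ is a semidefinite program of size $N^{O(D)}$. For sparse random constraint satisfaction problems its limits are well understood \cite{Grigoriev,Schoenebeck,KMOW}. Those arguments use the fact that a constraint involves few variables, whereas each constraint in \eqref{eq:system} involves all of them.

For dense Gaussian problems, the closest results are the lower bound of polynomial degree for the Sherrington--Kirkpatrick model by Ghosh, Jeronimo, Jones, Potechin and Rajendran \cite{GJJPR}, and the lower bound of degree $(\log N)^{1/2-o(1)}$ for non-Gaussian component analysis by Diakonikolas, Karmalkar, Pang and Potechin \cite{DKPP}. The latter concerns the empirical moments of the fields $h_a(\sigma)$, for a target law that shares its first moments with the Gaussian. A law of variance one on $[\kappa,\infty)$ with $\kappa\ge0$ cannot even have mean zero, so that result does not apply here.

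A second approach is to plant a solution so that low-degree polynomials cannot detect it \cite{Hopkins,KWB}. Bandeira, Kunisky and Wein \cite{BKW} used it to argue that the spectral certificate is optimal for the Sherrington--Kirkpatrick model. Our proof of Theorem~\ref{thm:planting} combines the hidden-direction model of \cite{DKS,MW} with Gaussian conditioning \cite{Bolthausen,BM} and a majority step in the spirit of \cite{KR}.

\subsection{Main result: optimality of linear programming}

The linear program replaces $\Sigma_N$ by $[-1,1]^N$. Its capacity, and the bound $\alpha_c$ for the Ising model, come from Gaussian comparison and go back to Stojnic \cite{Stojnic}. The value $2$ is that of Wendel and Cover \cite{Wendel,Cover}. Thus the second half of Theorem~\ref{thm:main} is essentially classical, and our contribution is the matching lower bounds.

Theorem~\ref{thm:main} follows from a general rounding theorem (Theorem~\ref{thm:rounding}), valid for arbitrary labels, arbitrary right-hand sides and all subgaussian disorder. It says that a fractional solution with a little slack rules out every low-degree refutation. As in the sparse case \cite{BGMT,KMOW}, we compare one global functional with genuine measures on the sets $\mathcal S_I$. We build these measures from product measures with complex means. Unlike \cite{GJJPR,DKPP}, we need neither pseudo-calibration nor graph matrices.

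All three theorems are unconditional, but they concern restricted classes of algorithms. A certification algorithm would distinguish the law of $G$ from $\QQ_N$, so the low-degree heuristic \cite{KWB} predicts that certification below $\aLP(\kappa)$ takes time $\exp(N^{1-o(1)})$. We do not prove that prediction. We have not optimized the exponent $1/600$.

\subsection{Connection to multi-label classification}

It is observed in \cite{Nakajima} that, given an exponentially sharp threshold, the system \eqref{eq:multi} has the single-label capacity whenever $\log L=o(N)$. Theorem~\ref{thm:multi} gives the corresponding statement for certification, and it also covers exponentially many labels. As $\gamma$ grows from $0$ to $\log2$, the certification threshold decreases from $2$ to $1$ along the curve $\gamma=\gLP(\alpha)$, and then it stays at $1$. For $\alpha_\star(0)<\alpha<1$, almost every labeling of the inputs is impossible to store, and yet not one labeling has a low-degree proof of this.

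\section{Auxiliary results for Theorem~\ref{thm:main}}

\subsection{Roadmap of the proof}

We first record the properties of $\aLP$ and show that it is the threshold of the linear program. Above the threshold, duality gives a refutation. Below it, there is a fractional solution with slack. This reduces Theorem~\ref{thm:main} to the rounding theorem, which is proved in Section~\ref{sec:rounding}.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line.

\subsection{Properties of $\aLP$}

\begin{lemma}\label{lem:aLP}
We have $\aLP(0)=2$, and $\alpha_c(\kappa)<\aLP(\kappa)\le2$ for every $\kappa\ge0$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives $\psi_\kappa'(q)=\PP(\sqrt q\,Z<\kappa)\ge1/2$, and $\psi_\kappa(0)=\kappa^2$. Hence $\psi_\kappa(q)\ge q/2$, with equality when $\kappa=0$. The Cauchy--Schwarz inequality yields $\aLP(\kappa)\le2$.

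Let $\varphi_t(z):=\max\{-1,\min\{1,z/t\}\}$. As $t\to\infty$, $t\varphi_t(Z)\to Z$ in $L^2$, so $\aLP(0)=2$. As $t\downarrow0$, we have $\E[Z\varphi_t(Z)]=\sqrt{2/\pi}-O(t^2)$ and $\E[\varphi_t(Z)^2]\le1-ct$. The ratio in \eqref{eq:aLP} is then at least $(2/\pi-O(t^2))/(\psi_\kappa(1)-ct/2)$, which exceeds $\alpha_c(\kappa)$ for small $t$.
\end{proof}

\subsection{The linear program}

The next two lemmas are proved in the appendix. The first is a standard use of Gaussian comparison, as in \cite{Stojnic}.

\begin{lemma}\label{lem:LP}
Let $\kappa\ge0$ and $M/N\to\alpha$.
\begin{itemize}
\item[\textup{(a)}] If $\alpha<\aLP(\kappa)$, there is $\eps\in(0,1)$ such that w.h.p.\ some $m\in[-1+\eps,1-\eps]^N$ satisfies $h_a(m)\ge\kappa+\eps$ for all $a$.
\item[\textup{(b)}] If $\kappa>0$ and $\alpha>\aLP(\kappa)$, then w.h.p.\ no $x\in[-1,1]^N$ satisfies $h_a(x)\ge\kappa$ for all $a$.
\item[\textup{(c)}] If $\alpha>\alpha_c(\kappa)$, then w.h.p.\ $\mathcal S=\emptyset$.
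\end{itemize}
\end{lemma}

For Theorem~\ref{thm:multi} we need part (a) at $\kappa=0$ with the optimal exponential rate.

\begin{lemma}\label{lem:slack}
Let $1<\alpha<2$ and $\gamma<\gLP(\alpha)$. There is $\eps>0$ such that, for large $N$,
\[
\PP\Big(\max_{x\in[-1,1]^N}\min_{a\in[M]}h_a(x)<\eps\Big)\le e^{-\gamma N}.
\]
\end{lemma}

Call a family of vectors \emph{separable} if some $x$ has positive inner product with all of them. Cover's theorem \cite{Cover} states that, for vectors $g^1,\dots,g^M$ in general position in $\R^n$, the fraction of $y\in\{-1,1\}^M$ for which $(y_ag^a)_a$ is not separable equals
\begin{equation}\label{eq:cover}
\omega(M,n):=\PP\big(\mathrm{Bin}(M-1,\tfrac12)\ge n\big).
\end{equation}
By symmetry, this is also the probability that $M$ i.i.d.\ standard Gaussian vectors in $\R^n$ are not separable. We have $\omega(M,N)\to1$ for $\alpha>2$. By Stirling's formula, $\omega(M,N)=e^{-\gLP(\alpha)N+o(N)}$ for $1<\alpha<2$.

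\begin{lemma}\label{lem:duality}
Suppose either that no $x\in[-1,1]^N$ satisfies $h_a(x)\ge\kappa$ for all $a$, or that $\kappa=0$ and $g^1,\dots,g^M$ are in general position and not separable. Then \eqref{eq:system} has a sum-of-squares refutation of degree $3$, which can be found by linear programming.
\end{lemma}

\begin{proof}
In the first case, duality gives $\lambda_a\ge0$ such that $\sum_a\lambda_a(h_a(x)-\kappa)=\ip px-\|p\|_1-1$ for some $p\in\R^N$. On $\Sigma_N$ we have
\[
\|p\|_1-\ip p\sigma=\tfrac12\sum_j|p_j|\,\big(1-\operatorname{sgn}(p_j)\sigma_j\big)^2 .
\]
Adding the two identities gives a refutation.

In the second case, suppose that $x\ne0$ and $h_a(x)\ge0$ for all $a$. The vectors $g^a$ orthogonal to $x$ are linearly independent, so a small perturbation of $x$ makes all inequalities strict. This is impossible. By Farkas' lemma, every linear form is therefore a nonnegative combination of the $h_a$. Substitute such combinations for the factors $\sigma_1$ and $-\sigma_1$ in
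\[
\sigma_1(1-\sigma_1)^2+(-\sigma_1)(1+\sigma_1)^2=-4.\qedhere
\]
\end{proof}

\subsection{Reduction of Theorem~\ref{thm:main} to a rounding theorem}

From now on,
\[
D:=\lfloor N^{1/600}\rfloor .
\]
A \emph{pseudo-expectation} for a system of inequalities is a linear functional $\Lambda$ on functions on the discrete cube such that $\Lambda(1)=1$, and such that $\Lambda(f)\ge0$ whenever $\deg f\le D$ and $f\ge0$ on the solution set of some collection of at most $D$ of the inequalities. Applying $\Lambda$ to \eqref{eq:refutation} shows that such a system has no refutation of degree at most $D$. A pseudo-expectation remains one if each inequality is weakened.

\begin{theorem}[Rounding theorem]\label{thm:rounding}
Fix $\alpha>0$ and $\eps\in(0,1)$. Let the entries of $G$ be i.i.d.\ with a fixed subgaussian law of mean $0$ and variance $1$. Then w.h.p.\ the following holds simultaneously for all $m\in[-1+\eps,1-\eps]^N$ and $y\in\{-1,1\}^M$: the system
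\[
y_ah_a(\sigma)\ge y_ah_a(m)-\eps\quad\text{for all }a\in[M],\qquad\sigma\in\Sigma_N,
\]
has a pseudo-expectation.
\end{theorem}

\section{Proof of the rounding theorem}\label{sec:rounding}

\subsection{A deterministic statement}

Fix $\eps\in(0,1)$ and $\Gamma\ge1$. In Sections 4.1--4.4, all constants depend only on $\eps$ and $\Gamma$, and $N$ is large in terms of them. Let $m\in[-1+\eps,1-\eps]^N$. Let $(b^a)_{a\in A}$ and $(e^a)_{a\in B}$ be vectors in $\R^N$ with $|A|+|B|\le\Gamma N$ and $\|e^a\|\le2$. For $a\in A$, define $v^a_j:=(1-m_j^2)b^a_j$. Assume that, for all distinct $a,a'\in A$ and all $u\in\R^N$,
\begin{equation}\label{eq:hyp}
\ip{b^a}{v^a}=1,\qquad|\ip{b^a}{v^{a'}}|\le D^{-50},\qquad\|b^a\|_\infty\le D^{-50},\qquad\sum_{a\in A}\ip u{v^a}^2\le\Gamma\|u\|^2 .
\end{equation}
In particular, $\|b^a\|^2\le1/\eps$, $\|v^a\|\le1$ and $\|v^a\|_\infty\le D^{-50}$.

\begin{proposition}\label{prop:det}
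Under these assumptions, the system
\begin{equation}\label{eq:detsystem}
\ip{b^a}{\sigma-m}\ge-4\eps\quad(a\in A),\qquad\ip{e^a}{\sigma-m}\ge-D^{50}\quad(a\in B)
\end{equation}
has a pseudo-expectation.
\end{proposition}

For $\theta\in\mathbb C^N$ put $\mu_\theta(\sigma):=\prod_j(1+\sigma_j\theta_j)/2$, so that the multilinear extension of $f$ is $f(\theta)=\sum_\sigma f(\sigma)\mu_\theta(\sigma)$. For $\theta\in[-1,1]^N$, $\mu_\theta$ is the product measure with mean $\theta$. Set
\[
T:=D^{35},\qquad w:=D^{-96},\qquad\tau:=D^{-3}.
\]
Let $t$ equal $0$ with probability $1-w$ and be uniform on $[0,T]$ otherwise, and let $\bar t:=\E[t]$. With i.i.d.\ copies $(t_a)_{a\in A}$ of $t$, our functional is
\begin{equation}\label{eq:Lambda}
\Lambda(f):=\E\big[f(\Theta)\big],\qquad\Theta:=m+\sum_{a\in A}(t_a-\bar t\,)\,v^a .
\end{equation}

The idea is as follows. Under $\mu_m$, each $\ip{b^a}{\sigma-m}$ is nearly standard normal, so it violates \eqref{eq:detsystem} with constant probability. The variable $t_a$ adds a rare, large jump in the favorable direction. Since $wT^2=D^{-26}$, these jumps hardly affect the other constraints. Since $wT^3=D^9$, they change the higher moments so much that polynomials of low degree no longer detect the negative tail.

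\subsection{Moment matching in one dimension}

Let $s\sim\mathcal N(0,1/(1+\tau))$.

\begin{lemma}\label{lem:quadrature}
There is a random variable $\xi$ with values in $[-\eps,3T]$, independent of $s$, such that $\E[p(t)]=\E[p(\xi+\ii s)]$ for every polynomial $p$ of degree at most $2D$.
\end{lemma}

\begin{proof}
Let $q$ be a real polynomial of degree at most $D$, and let $S:=\max_{[0,T]}|q|$. Markov's inequality for polynomials gives $|q'|\le2D^2S/T$ on $[0,T]$. Hence $|q|\ge S/2$ on a subinterval of length $T/(4D^2)$, and
\begin{equation}\label{eq:markov}
\E[t\,q(t)^2]\ge\frac wT\cdot\frac{S^2}4\cdot\frac12\Big(\frac T{4D^2}\Big)^2\ge\frac{wT^3}{512D^8}\max_{[0,T]}|q'|^2\ge\frac1\eps\,\E[q'(t)^2].
\end{equation}
Let $s'$ be a copy of $s$, with $t,s,s'$ independent, and put $Y:=t+s'$. Let $p$ be real of degree at most $D$. Integrating by parts in $s'$, and applying \eqref{eq:markov} to $q=p(\cdot+s')$, we get
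\[
\big|\E[s'p(Y)^2]\big|\le2\,\E|p(Y)p'(Y)|\le\eps\,\E[p(Y)^2]+\frac1\eps\E[p'(Y)^2]\le\E[(\eps+t)\,p(Y)^2].
\]
Therefore
\begin{equation}\label{eq:rayleigh}
-\eps\,\E[p(Y)^2]\le\E[Yp(Y)^2]\le3T\,\E[p(Y)^2].
\end{equation}

By Gauss quadrature \cite[Section 3.4]{Szego}, there is a random variable $\xi$ taking exactly $D+1$ real values whose moments agree with those of $Y$ up to order $2D+1$. Thus \eqref{eq:rayleigh} holds with $\xi$ in place of $Y$. Choosing $p$ to vanish at all but one of the values of $\xi$ shows that every value lies in $[-\eps,3T]$.

Finally, $\E[(s'+\ii s)^k]=0$ for $k\ge1$ by rotation invariance. Hence $\E[p(t)]=\E[p(Y+\ii s)]=\E[p(\xi+\ii s)]$ whenever $\deg p\le2D$.
\end{proof}

\subsection{Product measures with complex means}

We next show that the imaginary term $\ii s$ cancels the fluctuations of the fields under the product measure, and leaves a measure that is essentially positive.

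\begin{lemma}\label{lem:window}
Let $I\subset A$ with $|I|\le D$, and let $\theta\in\R^N$ satisfy $\|\theta-m\|_\infty\le D^{-10}$. With i.i.d.\ copies $(s_a)_{a\in I}$ of $s$, define
\[
\nu_\theta:=\E\big[\mu_{\theta+\ii\sum_{a\in I}s_av^a}\big].
\]
There is a nonnegative measure $\nu_\theta^+$, supported on
\[
\Omega_\theta:=\big\{\sigma:\ |\ip{b^a}{\sigma-\theta}|\le2\eps\ \text{ for }a\in I,\quad|\ip{e^a}{\sigma-\theta}|\le D^5\ \text{ for }a\in B\big\},
\]
such that $\sum_\sigma|\nu_\theta(\sigma)-\nu_\theta^+(\sigma)|\le e^{-cD^3}$.
\end{lemma}

\begin{proof}
Let $r:=|I|$. For $\sigma\in\Sigma_N$, define
\[
u_j:=\frac{\sigma_j-\theta_j}{1-\theta_j^2}\,(v^a_j)_{a\in I}\in\R^r,\qquad X:=\sum_ju_j,\qquad H:=\sum_ju_ju_j^\top .
\]
We write $z\cdot z'=\sum_az_az_a'$ for the bilinear product on $\mathbb C^r$. Since $\sigma_j/(1+\sigma_j\theta_j)=(\sigma_j-\theta_j)/(1-\theta_j^2)$, we have $\nu_\theta(\sigma)=\mu_\theta(\sigma)W(\sigma)$, where
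\begin{equation}\label{eq:W}
W(\sigma)=\Big(\frac{1+\tau}{2\pi}\Big)^{r/2}\int_{\R^r}\Psi(x)\,dx,\qquad\Psi(z):=e^{-(1+\tau)z\cdot z/2}\prod_j(1+\ii z\cdot u_j).
\end{equation}
For $r=0$ we read $W=1$. The symmetry $x\mapsto-x$ shows that $W$ is real. The prefactor in \eqref{eq:W} is at most $1$. We will use the bound
\begin{equation}\label{eq:tail}
\int_{\|x\|>D^4}e^{-\tau\|x\|^2/4}\,dx\le e^{-D^5/8}(8\pi/\tau)^{r/2}\le e^{-cD^5}.
\end{equation}

Call $\sigma$ \emph{regular} if
\[
\|H-\mathrm{Id}\|\le D^{-9},\qquad|X_a-\ip{b^a}{\sigma-\theta}|\le\eps\ \ (a\in I),\qquad|\ip{e^a}{\sigma-\theta}|\le D^5\ \ (a\in B).
\]
Let $\nu_\theta^+$ be the restriction of $\nu_\theta$ to the regular points with $\|X\|_\infty\le\eps$. These points lie in $\Omega_\theta$. We must show that $W>0$ on them, and that all other points contribute little.

\medskip\noindent\emph{Step 1: irregular points.}
Let $\bar H$ be the mean of $H$ under $\mu_\theta$. By \eqref{eq:hyp}, for $x\in\R^r$,
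\begin{equation}\label{eq:Hbar}
x\cdot\bar Hx=\sum_j\frac{(\sum_ax_av^a_j)^2}{1-\theta_j^2}=\big(1+O(D^{-10})\big)\sum_{a,a'}x_ax_{a'}\ip{b^a}{v^{a'}}=\big(1+O(D^{-10})\big)\|x\|^2 .
\end{equation}
Under $\mu_\theta$, each of the quantities
\[
H_{aa'}-\bar H_{aa'},\qquad X_a-\ip{b^a}{\sigma-\theta},\qquad\ip{e^a}{\sigma-\theta}
\]
is a sum of independent centered terms. The squared ranges of the terms sum to $O(D^{-100})$, $O(D^{-20})$ and $O(1)$, respectively. Hoeffding's inequality at the levels $D^{-11}$, $\eps$ and $D^5$, a union bound, and \eqref{eq:Hbar} show that the irregular points have $\mu_\theta$-measure at most $e^{-cD^{10}}$.

For every $\sigma$ and real $x$, we have $\prod_j|1+\ii x\cdot u_j|\le e^{x\cdot Hx/2}$ and $x\cdot Hx\le C\,x\cdot\bar Hx$. So for $\|x\|\le D^4$,
\[
\sum_{\sigma\text{ irregular}}\mu_\theta(\sigma)\prod_j|1+\ii x\cdot u_j|\le e^{-cD^{10}+CD^8}.
\]
For $\|x\|>D^4$, we use independence, Jensen's inequality and \eqref{eq:Hbar}:
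\[
\sum_\sigma\mu_\theta(\sigma)\prod_j|1+\ii x\cdot u_j|\le\prod_j\big(1+\E_{\mu_\theta}[(x\cdot u_j)^2]\big)^{1/2}\le e^{x\cdot\bar Hx/2}\le e^{(1+\tau/2)\|x\|^2/2}.
\]
Inserting both bounds in \eqref{eq:W} and using \eqref{eq:tail}, we obtain $\sum_{\sigma\text{ irregular}}|\nu_\theta(\sigma)|\le e^{-cD^5}$.

\medskip\noindent\emph{Step 2: a shift of contour.}
Fix a regular $\sigma$. If $z\in\mathbb C^r$ and $\|z\|\le2D^4$, then $\max_j|z\cdot u_j|\le D^{-45}$ and $\sum_j|z\cdot u_j|^2\le8D^8$. Expanding $\log(1+\ii z\cdot u_j)$ to second order, and using $\|H-\mathrm{Id}\|\le D^{-9}$, gives
\begin{equation}\label{eq:local}
\Psi(z)=\exp\Big(\ii z\cdot X-\frac\tau2\,z\cdot z+O(D^{-1})\Big).
\end{equation}
Let $\zeta\in\R^r$ with $\|\zeta\|\le D^4$. Then $\Psi(\ii\zeta)>0$, and for every $x\in\R^r$,
\begin{equation}\label{eq:global}
\frac{|\Psi(x+\ii\zeta)|}{\Psi(\ii\zeta)}=e^{-(1+\tau)\|x\|^2/2}\prod_j\Big(1+\frac{(x\cdot u_j)^2}{(1-\zeta\cdot u_j)^2}\Big)^{1/2}\le e^{-\tau\|x\|^2/4}.
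\end{equation}
As $\Psi$ is a polynomial times a Gaussian, we may replace $\Psi(x)$ by $\Psi(x+\ii\zeta)$ in \eqref{eq:W}.

\medskip\noindent\emph{Step 3: regular points with $\|X\|_\infty\le\eps$.}
Take $\zeta=X/\tau$, whose norm is at most $D^{7/2}$. By \eqref{eq:local},
\[
\Psi(x+\ii\zeta)=\Psi(\ii\zeta)\,e^{-\tau\|x\|^2/2}\big(1+O(D^{-1})\big)\qquad\text{for }\|x\|\le D^4 .
\]
Together with \eqref{eq:global} and \eqref{eq:tail}, this yields $\int\Psi=\Psi(\ii\zeta)(2\pi/\tau)^{r/2}(1+O(D^{-1}))$. Hence $W(\sigma)>0$.

\medskip\noindent\emph{Step 4: regular points with $|X_a|>\eps$ for some $a$.}
Take $\zeta_a=\operatorname{sgn}(X_a)\,\eps/\tau$, and let the other coordinates of $\zeta$ be zero. By \eqref{eq:local}, $\Psi(\ii\zeta)\le2e^{-\eps^2/(2\tau)}$. Then \eqref{eq:global} gives
\[
|W(\sigma)|\le2e^{-\eps^2D^3/2}(4\pi D^3)^{D/2}\le e^{-cD^3}.
\]
Summing against $\mu_\theta$ completes the proof.
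\end{proof}

\subsection{Positivity of $\Lambda$}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Clearly $\Lambda(1)=1$. Fix $I\subset A$ with $|I|\le D$, and let $\Omega\subset\Sigma_N$ be the set where the inequalities of \eqref{eq:detsystem} indexed by $I$ and by $B$ hold. It suffices to show that $\Lambda(f)\ge0$ whenever $\deg f\le D$, $f\ge0$ on $\Omega$, and $\max_{\Sigma_N}|f|=1$.

Let $\theta^\circ:=m+\sum_{a\in A\setminus I}(t_a-\bar t\,)v^a$, and let $\mathcal E$ be the event that
\[
\|\theta^\circ-m\|_\infty\le D^{-11},\qquad|\ip{b^a}{\theta^\circ-m}|\le D^{-11}\ \ (a\in I),\qquad|\ip{e^a}{\theta^\circ-m}|\le D^{39}\ \ (a\in B).
\]
By \eqref{eq:hyp}, each coordinate or inner product here is a sum of independent centered terms, with total variance at most $CwT^2=CD^{-26}$. The terms are bounded by $TD^{-50}=D^{-15}$ in the first two cases and by $2D^{35}$ in the third. Bernstein's inequality and a union bound give $\PP(\mathcal E^c)\le e^{-cD^4}$.

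For $x\in[-\eps,3T]^I$, put $\theta(x):=\theta^\circ+\sum_{a\in I}(x_a-\bar t\,)v^a$. Note that $0\le\bar t\le D^{-61}$. On $\mathcal E$, \eqref{eq:hyp} gives
\begin{equation}\label{eq:thetax}
\begin{gathered}
\|\theta(x)-m\|_\infty\le D^{-10},\\
\ip{b^a}{\theta(x)-m}\ge-2\eps\ \ (a\in I),\qquad|\ip{e^a}{\theta(x)-m}|\le D^{40}\ \ (a\in B).
\end{gathered}
\end{equation}
Thus Lemma~\ref{lem:window} applies to $\theta(x)$, and $\Omega_{\theta(x)}\subset\Omega$. Let $\boldsymbol\xi=(\xi_a)_{a\in I}$ be i.i.d.\ copies of the variable in Lemma~\ref{lem:quadrature}, independent of everything else. Then
\[
\nu^+:=\E\big[\mathbf 1_{\mathcal E}\,\nu^+_{\theta(\boldsymbol\xi)}\big]
\]
is a nonnegative measure supported on $\Omega$.

Let $F$ be multilinear of degree at most $2D$, with $|F|\le1$ on $\Sigma_N$. Its coefficients are bounded by $1$, and $\|\Theta\|_\infty\le1+\Gamma N$. So we always have $|F(\Theta)|\le N^{CD}$. Now condition on $\theta^\circ$. Then $F(\Theta)$ is a polynomial of degree at most $2D$ in $(t_a)_{a\in I}$. By Lemma~\ref{lem:quadrature} we may replace each $t_a$ in turn by $\xi_a+\ii s_a$, which gives
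\[
\E[F(\Theta)\mid\theta^\circ]=\E\big[\nu_{\theta(\boldsymbol\xi)}(F)\mid\theta^\circ\big].
\]
Since $D\log N=o(D^3)$, Lemma~\ref{lem:window} now shows that
\begin{equation}\label{eq:approx}
|\Lambda(F)-\nu^+(F)|\le e^{-cD^3}+N^{CD}\,\PP(\mathcal E^c)\le 2e^{-cD^3}.
\end{equation}

It remains to absorb this error. Let $\theta\in[-1+\eps/2,1-\eps/2]^N$, and expand $f=\sum_{|J|\le D}c_J\prod_{j\in J}(\sigma_j-\theta_j)$. Then
\[
\mu_\theta(f^2)\ge(\eps/2)^D\sum_Jc_J^2,\qquad1=\max_{\Sigma_N}|f|\le2^D(N+1)^{D/2}\Big(\sum_Jc_J^2\Big)^{1/2},
\]
so $\mu_\theta(f^2)\ge N^{-CD}$. On $\mathcal E$, this applies to $\theta=\Theta$ by \eqref{eq:thetax}. The contribution of $\mathcal E^c$ is negligible as before, and so $\Lambda(f^2)\ge\frac12N^{-CD}$. Here $f^2$ is regarded as a function on $\Sigma_N$, of degree at most $2D$. On $\Omega$ we have $0\le f\le1$, hence $f\ge f^2$. Applying \eqref{eq:approx} to $f$ and to $f^2$, we conclude that
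\[
\Lambda(f)\ge\nu^+(f^2)-2e^{-cD^3}\ge\Lambda(f^2)-4e^{-cD^3}>0.\qedhere
\]
\end{proof}

\subsection{Completion of the proof: removing exceptional constraints}

The point $m$ in Theorem~\ref{thm:rounding} may depend on $G$, so the second condition in \eqref{eq:hyp} can fail for some pairs. We show that few constraints are responsible, and we move $m$ slightly to give them a large slack.

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Put $e^a:=y_ag^a/\sqrt N$ and $\eta:=N^{-0.49}$. For $a\ne a'$, define $e^{aa'}\in\R^N$ by $e^{aa'}_j:=\sqrt N\,e^a_je^{a'}_j$. W.h.p.\ we have $\|G\|\le C\sqrt N$ \cite[Theorem 4.4.5]{Vershynin}, and
\begin{equation}\label{eq:incoherent}
\|e^a\|_\infty\le\eta,\qquad\big|\ip{e^a}{e^{a'}}-\mathbf 1_{\{a=a'\}}\big|\le\eta,\qquad\|e^{a_1a_2}\|^2\le2,\qquad|\ip{e^{a_1a_2}}{e^{a_3a_4}}|\le\eta
\end{equation}
for all $a,a'$ and all distinct $a_1,\dots,a_4$. Indeed, each inner product here is an average of $N$ i.i.d.\ variables with all moments finite. Markov's inequality with a large fixed moment and a union bound then give \eqref{eq:incoherent}. This event does not depend on $y$, and the rest of the proof is deterministic.

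Given $m$, let $\chi_j:=(1-m_j^2)/\sqrt N$, so that $\|\chi\|\le1$. Call a pair $\{a,a'\}$ \emph{bad} if
\[
\Big|\sum_j(1-m_j^2)e^a_je^{a'}_j\Big|=|\ip\chi{e^{aa'}}|>N^{-1/10}.
\]
Take a maximal family of disjoint bad pairs, and let $n$ be its size. By \eqref{eq:incoherent}, the Gram matrix of the corresponding vectors $e^{aa'}$ has norm at most $2+n\eta$. Hence $nN^{-1/5}\le2+n\eta$, and $n\le3N^{1/5}$. Let $B$ be the union of these pairs and let $A:=[M]\setminus B$. By maximality, $A$ contains no bad pair.

Set $m':=m+N^{1/10}\sum_{a\in B}e^a$. Since $N^{1/10}|B|\eta\le6N^{-0.19}$, we have
\begin{equation}\label{eq:shift}
\|m'-m\|_\infty\le6N^{-0.19},\qquad\big|\ip{e^a}{m'-m}-N^{1/10}\mathbf 1_{\{a\in B\}}\big|\le6N^{-0.19}\quad(a\in[M]).
\end{equation}
In particular, $m'\in[-1+\eps/2,1-\eps/2]^N$. For $a\in A$, define $\rho_a>0$ and $b^a$ by
\[
\rho_a^2:=\sum_j\big(1-(m_j')^2\big)(e^a_j)^2\in[\eps/4,2],\qquad b^a:=e^a/\rho_a .
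\]
With base point $m'$ we have $\ip{b^a}{v^a}=1$ and $\|b^a\|_\infty\le C\eta$. For distinct $a,a'\in A$, \eqref{eq:shift} gives $|\ip{b^a}{v^{a'}}|\le CN^{-1/10}$. As $D^{-50}\ge N^{-1/12}$ and $\|G\|\le C\sqrt N$, the conditions \eqref{eq:hyp} hold for large $N$ with a constant $\Gamma$.

Apply Proposition~\ref{prop:det} with $m'$ and $\eps/16$. For $a\in A$, its inequality implies $\ip{e^a}{\sigma-m'}\ge-\eps/2$. For $a\in B$, it implies $\ip{e^a}{\sigma-m'}\ge-N^{1/12}$. In both cases \eqref{eq:shift} gives $\ip{e^a}{\sigma-m}\ge-\eps$, which is the required inequality.
\end{proof}

\section{Proof of Theorems~\ref{thm:main}, \ref{thm:planting}, \ref{thm:multi}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha<\aLP(\kappa)$, and take $\eps$ and $m$ from Lemma~\ref{lem:LP}(a). Since $h_a(m)-\eps\ge\kappa$, Theorem~\ref{thm:rounding} with $y=(1,\dots,1)$ gives a pseudo-expectation for \eqref{eq:system}.

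Let $\alpha>\aLP(\kappa)$. The assumption of Lemma~\ref{lem:duality} holds w.h.p., by Lemma~\ref{lem:LP}(b) if $\kappa>0$ and by \eqref{eq:cover} if $\kappa=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planting}]
Write $G=(G_1,G_2)$, where $G_2$ consists of the last $n':=\lceil N/\log^2N\rceil$ columns and $G_1$ has $n:=N-n'$ columns. We plant an approximate solution in $G_1$, and we use $G_2$ to repair it.

\medskip\noindent\emph{Step 1: a fractional solution that reveals little of $G_1$.}
Apply Lemma~\ref{lem:LP}(a) to $G_1$ and decrease $\eps$. Then w.h.p.\ the convex function
\[
V(x):=\tfrac12\big\|\big((\kappa+\eps)\mathbf 1-G_1x/\sqrt N\big)_+\big\|^2
\]
vanishes somewhere on $K:=[-1+\eps,1-\eps]^n$. Also, w.h.p.\ its gradient is $\beta$-Lipschitz with $\beta:=(2+\sqrt\alpha)^2$. Run $k:=\lceil\sqrt N\rceil$ steps of projected gradient descent on $K$, starting from $0$ with step size $1/\beta$, and call the output $m$. The standard bound $V(m)-V(x^*)\le\beta\|x^*\|^2/(2k)$ for a minimizer $x^*$ \cite[Theorem 3.1]{BT} gives
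\begin{equation}\label{eq:gd}
V(m)\le\beta\sqrt N\qquad\text{w.h.p.}
\end{equation}

Computing $m$ and $G_1m$ uses at most $k+1$ adaptively chosen products of each of the forms $G_1x$ and $G_1^\top\lambda$. Let $\mathcal F$ be the $\sigma$-field generated by these products. Let $P$ and $P'$ be the orthogonal projections onto the spans of the vectors $\lambda$ and of the vectors $x$, respectively; in particular $P'm=m$. The matrix
\[
\bar G:=G_1-(\mathrm{Id}-P)G_1(\mathrm{Id}-P')
\]
is $\mathcal F$-measurable, has rank at most $2k+2$, and has norm at most $2\|G_1\|$. For $X\in\R^{M\times n}$, put
\[
G_1(X):=\bar G+(\mathrm{Id}-P)X(\mathrm{Id}-P').
\]
Each product is linear in $G_1$ given the earlier ones. Hence, by Gaussian conditioning \cite{Bolthausen,BM}, $G_1(X)$ has the law of $G_1$ when $X$ is an independent standard Gaussian matrix.

\medskip\noindent\emph{Step 2: definition of $\QQ_N$.}
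Let $\varpi$ be a law with mean $0$, variance $1$, a bounded density, and compact support in $[-\eps/4,\infty)$. To obtain one, take the centered law on $\{-\eps/8,8/\eps\}$, add independent uniform noise on $[-\eps/8,\eps/8]$, and normalize the variance.

Given $\mathcal F$, sample $\sigma\in\Sigma_n$ from $\mu_m$. Put $x:=\sigma-m$ and $u:=x/\|x\|$, and note that $\eps\sqrt n\le\|x\|\le2\sqrt n$. Independently, let $X_0$ be a standard Gaussian matrix and let $\xi\sim\varpi^{\otimes M}$. Set
\[
X^*:=X_0(\mathrm{Id}-uu^\top)+\xi u^\top .
\]
We define $\QQ_N$ as the law of $(G_1(X^*),G_2)$.

\medskip\noindent\emph{Step 3: satisfiability.}
Since $P'm=m$ and $X^*x=\|x\|\xi$, we have
\[
G_1(X^*)\sigma=G_1m+\|x\|\xi+\Delta,\qquad\Delta:=\bar Gx-\|x\|P\xi-(\mathrm{Id}-P)X^*P'x .
\]
Given $\mathcal F$, the coordinates of $x$ and of $\xi$ are independent and centered, with variance at most $1$. So the conditional means of $\|\bar Gx\|^2$, $\|P\xi\|^2$ and $\|P'x\|^2$ are at most $(2k+2)\|\bar G\|^2$, $k+1$ and $k+1$. Moreover, $\|\bar G\|+\|X^*\|\le C\sqrt N$ w.h.p. Therefore $\|\Delta\|/\sqrt N\le N^{1/3}$ w.h.p. Since $\|x\|\xi_a/\sqrt N\ge-\eps/2$, it follows from \eqref{eq:gd} that w.h.p.\ the vector
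\[
d:=\big((\kappa+\eps/2)\mathbf 1-G_1(X^*)\sigma/\sqrt N\big)_+
\]
satisfies $\|d\|\le2N^{1/3}$.

Condition on everything except $G_2$. Write $d=\|d\|\hat d$, where $\hat d$ is a unit vector with nonnegative entries, and let $\sigma':=\operatorname{sgn}(G_2^\top\hat d)\in\Sigma_{n'}$. Then
\[
\frac{G_2\sigma'}{\sqrt N}=\frac{\|G_2^\top\hat d\|_1}{\sqrt N}\,\hat d+\frac{(\mathrm{Id}-\hat d\hat d^\top)G_2\sigma'}{\sqrt N}.
\]
W.h.p.\ the coefficient of $\hat d$ is at least $n'/(2\sqrt N)\ge\|d\|$. The matrix $(\mathrm{Id}-\hat d\hat d^\top)G_2$ is independent of $\sigma'$. So the entries of the last term are centered Gaussians with variance at most $n'/N$, and w.h.p.\ all of them exceed $-\eps/2$. Thus $G_2\sigma'/\sqrt N\ge d-(\eps/2)\mathbf 1$, and $(\sigma,\sigma')$ solves \eqref{eq:system}.

\medskip\noindent\emph{Step 4: polynomials of low degree.}
Condition on $\mathcal F$ and $G_2$. Expand the density of $\varpi$ with respect to $\mathcal N(0,1)$ in the orthonormal Hermite polynomials $\mathsf H_j$. Since the first two moments agree, the expansion is $1+\sum_{j\ge3}c_j\mathsf H_j$, with $\chi:=\sum_jc_j^2<\infty$. The density of $X^*$ with respect to the standard Gaussian law is
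\[
\mathcal L(X)=\E_u\prod_{a=1}^M\Big(1+\sum_{j\ge3}c_j\mathsf H_j(\ip{X_a}u)\Big),
\]
where $X_a$ is the $a$-th row of $X$. Let $\mathcal L_p$ be its $L^2$ projection onto the polynomials of degree at most $p$. Let $u'$ be an independent copy of $u$, and put $R:=\ip u{u'}$. The identity $\E_X[\mathsf H_j(\ip{X_a}u)\mathsf H_l(\ip{X_a}{u'})]=\mathbf 1_{\{j=l\}}R^j$ gives
\[
\|\mathcal L_p-1\|_{L^2}^2=\E[\Xi_p(R)]-1,
\]
where $\Xi_p$ is the Taylor polynomial of degree $p$ of $\Xi(z):=(1+\sum_{j\ge3}c_j^2z^j)^M$.

We have $|R|\le|\ip x{x'}|/(\eps^2n)$, where $x'$ is the corresponding copy of $x$. Hoeffding's inequality gives $\PP(|R|>z)\le2e^{-c_0Nz^2}$, with $c_0>0$ depending only on $\eps$. Fix $\delta\in(0,1)$ with $\alpha\chi\delta\le c_0/2$. The coefficients of $\Xi$ are nonnegative. So on $\{|R|\le\delta\}$,
\[
\Xi_p(R)-1\le e^{\chi M|R|^3}-1\le\chi M|R|^3e^{c_0NR^2/2},
\]
and the right-hand side has mean $O(N^{-1/2})$. On $\{|R|>\delta\}$, we use $|\Xi_p(R)|\le\delta^{-p}\,\Xi(\delta)\le\delta^{-p}e^{c_0N\delta^2/2}$. This event contributes at most $2\delta^{-p}e^{-c_0N\delta^2/2}$, which is exponentially small if $p\le cN$ with $c$ small. Hence $\|\mathcal L_p-1\|_{L^2}\le CN^{-1/4}$, uniformly in the conditioning.

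Let $F$ have degree at most $p=\lfloor cN\rfloor$. Then $\tilde F(X):=F(G_1(X),G_2)$ has degree at most $p$ in $X$, and the Cauchy--Schwarz inequality gives
\[
\big|\E[\tilde F(X^*)\mid\mathcal F,G_2]-\E[\tilde F(X)\mid\mathcal F,G_2]\big|\le CN^{-1/4}\sqrt{\operatorname{Var}(\tilde F(X)\mid\mathcal F,G_2)} .
\]
By Step 1, $\tilde F(X)$ has the law of $F(G)$. Taking expectations and using the law of total variance proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Suppose that $\gamma>\gLP(\alpha)$. By \eqref{eq:cover}, the probability that $(y^\ell_ag^a)_a$ is separable for every $\ell$ equals $(1-\omega(M,N))^L\to0$. Lemma~\ref{lem:duality}, applied to an index $\ell$ for which it is not, gives the refutation.

Suppose that $\gamma<\gLP(\alpha)$. For each fixed $y$, the vectors $y_ag^a$ are i.i.d.\ standard Gaussian. Apply Lemma~\ref{lem:slack} with an exponent strictly between $\gamma$ and $\gLP(\alpha)$, take a union bound over $\ell$, and halve the maximizers. We obtain $\eps\in(0,1/2)$ such that, w.h.p., for every $\ell$ there is $m^\ell\in[-\frac12,\frac12]^N$ with $y^\ell_ah_a(m^\ell)\ge\eps$ for all $a$.

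If $\alpha<1$, the same holds for all $2^M$ labelings. Indeed, $\gLP(\alpha')\to\log2$ as $\alpha'\downarrow1$, so we may apply Lemma~\ref{lem:slack} at a density $\alpha'>1$ with $\gLP(\alpha')>\alpha\log2$. Deleting constraints can only decrease the probability in that lemma, and a union bound over the labelings finishes the claim.

In both cases, Theorem~\ref{thm:rounding} provides a pseudo-expectation $\Lambda_\ell$ for the constraints on $w^\ell$, for all $\ell$ at once. We claim that $\Lambda_1\otimes\dots\otimes\Lambda_L$ is a pseudo-expectation for \eqref{eq:multi}. Any collection of at most $D$ constraints has a solution set of the form $\Omega_1\times\dots\times\Omega_L$, where each $\Omega_\ell$ is defined by at most $D$ constraints. Let $f$ have degree at most $D$ and be nonnegative on this set. Applying $\Lambda_1$ in the variable $w^1$ gives a function of degree at most $D$ that is nonnegative on $\Omega_2\times\dots\times\Omega_L$. The claim follows by induction.
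\end{proof}

\appendix
\section{Appendix}

\subsection{The threshold of the linear program: Lemma~\ref{lem:LP}}

For a compact set $K\subset\R^N$, let
\[
\Delta_K:=\min_{x\in K}\Big\|\Big(\kappa\mathbf 1-\frac{Gx}{\sqrt N}\Big)_+\Big\|=\min_{x\in K}\ \max_{\lambda\ge0,\ \|\lambda\|\le1}\Big\langle\lambda,\kappa\mathbf 1-\frac{Gx}{\sqrt N}\Big\rangle .
\]
Let $\xi\in\R^M$ and $\zeta\in\R^N$ be independent standard Gaussian vectors. Define $\Delta_K'$ by replacing $\ip\lambda{Gx}$ with $\|x\|\ip\xi\lambda+\|\lambda\|\ip\zeta x$ in the last expression. Gordon's inequality \cite{Gordon}, in the form of \cite[Theorem 3]{TOH}, states that for all $z\in\R$,
\begin{equation}\label{eq:gordon}
\PP(\Delta_K<z)\le2\,\PP(\Delta_K'\le z),\qquad\text{and, if $K$ is convex,}\qquad\PP(\Delta_K>z)\le2\,\PP(\Delta_K'\ge z).
\end{equation}
Put $q_x:=\|x\|^2/N$. W.h.p.\ $\xi$ has a negative coordinate, and then
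\[
\frac{\Delta_K'}{\sqrt N}=\min_{x\in K}\Big(\frac{\|(\kappa\mathbf 1-\sqrt{q_x}\,\xi)_+\|}{\sqrt N}-\frac{\ip\zeta x}N\Big)_+ .
\]
The first fraction is Lipschitz in $\sqrt{q_x}$. By the law of large numbers, it equals $\sqrt{\alpha\psi_\kappa(q_x)}+o(1)$ in probability, uniformly over $q_x\in[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:LP}]
(a) By \eqref{eq:aLP} and continuity, there are $\eps>0$ and a function $\varphi$ with $|\varphi|\le1-\eps$ such that
\[
\E[Z\varphi(Z)]>\sqrt{\alpha\,\psi_{\kappa+\eps}(\E[\varphi(Z)^2])}.
\]
Use the margin $\kappa+\eps$ and the set $K=[-1+\eps,1-\eps]^N$. The choice $x_j=\varphi(\zeta_j)$ shows that $\Delta_K'=0$ w.h.p. Letting $z\downarrow0$ in the second bound of \eqref{eq:gordon} gives $\PP(\Delta_K>0)\le2\,\PP(\Delta_K'>0)\to0$.

(b) Let $K=[-1,1]^N$. The empirical law of $\zeta$ converges to $\mathcal N(0,1)$ in the Wasserstein-$1$ distance. So, given $\zeta$, we can couple a uniform index $J\in[N]$ with $Z$ in such a way that $\E|Z-\zeta_J|=o(1)$. For $x\in K$, the function $\varphi(Z):=\E[x_J\mid Z]$ takes values in $[-1,1]$ and satisfies $\E[\varphi(Z)^2]\le q_x$. Since $\psi_\kappa$ is increasing, we have, uniformly in $x$,
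\[
\ip\zeta x/N\le\E[Z\varphi(Z)]+o(1)\le\sqrt{\aLP(\kappa)\,\psi_\kappa(q_x)}+o(1).
\]
As $\psi_\kappa\ge\kappa^2$, this gives $\Delta_K'/\sqrt N\ge\kappa(\sqrt\alpha-\sqrt{\aLP(\kappa)})-o(1)$. The first bound of \eqref{eq:gordon} shows that $\Delta_K>0$ w.h.p.

(c) For $K=\Sigma_N$, we have $\Delta_K'/\sqrt N\to\sqrt{\alpha\psi_\kappa(1)}-\sqrt{2/\pi}>0$. We conclude as in (b).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slack}}

Let $\bar g:=M^{-1}\sum_ag^a$, and let $\Pi$ be the orthogonal projection of $\R^M$ onto the span of $\mathbf 1$. We first show that there is $c_1>0$ such that, with probability at least $1-2e^{-N}$,
\begin{equation}\label{eq:inradius}
\max_a\ip{g^a-\bar g}u\ge c_1\qquad\text{for all unit vectors }u\in\R^N .
\end{equation}
The entries of $z(u):=(\mathrm{Id}-\Pi)Gu$ sum to zero, so the left-hand side of \eqref{eq:inradius} is at least $\|z(u)\|_1/(2M)$. Fix $u$ and $b\in(0,1)$. The vector $\Pi Gu$ is independent of $z(u)$, and $\|\Pi Gu\|_1\le bM$ with probability at least $1/2$ for large $N$. Using the volume of the $\ell_1$ ball, we get
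\[
\PP(\|z(u)\|_1\le bM)\le2\,\PP(\|Gu\|_1\le2bM)\le2\,\frac{(4bM)^M}{M!}\le2(4eb)^M .
\]
With probability at least $1-e^{-N}$ we have $\|G\|\le4\sqrt N$, and then $u\mapsto\|z(u)\|_1$ is $4M$-Lipschitz. The unit sphere has a $(b/8)$-net of size at most $(24/b)^N$. Since $\alpha>1$, we can fix $b$ so small that $2(4eb)^M(24/b)^N\le e^{-N}$ for large $N$. This proves \eqref{eq:inradius} with $c_1=b/4$.

Now fix a small $\delta>0$ and take $0<\eps<c_1\delta^{3/2}$. Suppose that \eqref{eq:inradius} and the event in the lemma both occur. By the minimax theorem, some $p$ in the convex hull of the $g^a$ satisfies $\|p\|_1<\eps\sqrt N$. Delete the $\lceil\delta N\rceil$ coordinates of $p$ with the largest modulus, and let $J$ be the set of remaining coordinates. Then $\|p_J\|\le\|p\|_1/\sqrt{\delta N}\le\eps/\sqrt\delta$. For every unit vector $u$ supported on $J$,
\[
\max_a\ip{g^a-\delta\bar g}u=(1-\delta)\max_a\ip{g^a}u+\delta\max_a\ip{g^a-\bar g}u\ge-\frac\eps{\sqrt\delta}+c_1\delta>0 .
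\]
Hence the rows of $(\mathrm{Id}-\delta\Pi)G_J$ are not separable, where $G_J$ is the submatrix with columns in $J$.

For fixed $J$, this matrix is obtained from $G_J$ by multiplying $|J|$ independent Gaussian coordinates by $1-\delta$. Its density with respect to the law of $G_J$ is therefore at most $(1-\delta)^{-N}$. By \eqref{eq:cover} and a union bound over $J$, the probability in the lemma is at most
\[
2e^{-N}+\binom N{\lceil\delta N\rceil}(1-\delta)^{-N}\,\omega\big(M,N-\lceil\delta N\rceil\big).
\]
By Stirling's formula, the exponential decay rate of the second term tends to $\gLP(\alpha)$ as $\delta\downarrow0$. Since $\gamma<\gLP(\alpha)<1$, taking $\delta$ small proves the lemma. \qed

\end{document}
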